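\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cR{\mathcal R}
\def\EE{\mathbb E}
\def\MO{\textsc{Max}}
\def\PO{\textsc{PointIn}}
\def\SO{\textsc{Subsys}}
\def\OPT{\textsc{Opt}}

\title{Tight Oracle Bounds for Hitting Almost All Ranges\\ in Range Spaces of Bounded VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elbassioni gave an oracle algorithm that hits all but a $\delta$-fraction of a possibly infinite range space of VC-dimension $d$ with few points. Its running time is logarithmic in $\frac1\delta$, and is a polynomial of degree exponential in $d$ in the size of the optimum. We study how far this can be improved by black-box algorithms, which may output only points supplied by an oracle. Fix $d\ge2$, let $\delta\le\frac13$, and suppose that there is a hitting set of size $k\ge48$. With an oracle that returns a common point of given ranges whenever one exists, the number of calls that a randomized algorithm needs in the worst case is
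\[
\Theta_d\Big(k^{2^d}\Big(1+\frac{\log(1/\delta)}{\log k}\Big)\Big).
\]
The lower bound holds for outputs of {\it any} size. It loses at most a factor of $k$ if the dual subsystem oracle is also available, at a cost equal to the length of its output. The upper bound, which counts oracle calls only, is attained with an output of size $O_d(k\log k)$. We also show that $\Theta(k\log\frac1\delta)$ calls to an {\it exact} maximization oracle are necessary and sufficient, the lower bound holding already in VC-dimension $2$.
\end{abstract}

\section{Introduction}
A {\it hitting set} of a range space $\cF=(Q,\cR)$ is a set of points of $Q$ that meets every range in $\cR$. Write $\OPT_\cF$ for its minimum size and $z^*_\cF$ for the value of the fractional relaxation. For a finite range space of VC-dimension $d$, reweighting and $\epsilon$-nets give a hitting set of size $O(dz^*_\cF\log z^*_\cF)$ in polynomial time \cite{BG95,ERS05}. Elbassioni \cite{E16} extended this to {\it infinite} range spaces, at the price of missing a $\delta$-fraction of the ranges with respect to a given measure.

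His result has two parts. For fixed $d$ and fixed accuracy of the relaxation, the problem is first reduced to $O(\OPT_\cF\log\frac{\OPT_\cF}{\delta})$ calls to a {\it maximization oracle}, which finds a point lying in ranges of (nearly) maximum total weight \cite[Theorem~9]{E16}. This oracle is then implemented by two simpler ones \cite[Section~6]{E16}. The {\it dual subsystem oracle} lists all the subsets that points cut out of a sample of ranges, and the {\it common point oracle} finds a point in the intersection of given ranges. The sample has about $\OPT_\cF^2$ ranges, and a sample of size $r$ is charged up to $r^{2^{d+1}}$ subsets. Up to logarithmic factors in $\OPT_\cF$, the resulting bound on the running time is $\OPT_\cF^{\,2^{d+2}+1}\log\frac1\delta$ \cite[Corollary~2]{E16}.

Neither the dependence on $\delta$ nor the exponent is explained by the size of the answer, since $\OPT_\cF$ points hit every range. In this paper we show that both are inherent, and we find their exact form for the common point oracle. There are three main ideas:
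\begin{itemize}
\item We hide $k$ heavy points behind decoys that pierce any $2^d-1$ ranges. This can be repeated on an unbounded number of nested scales {\it without increasing the VC-dimension}.
\item Conversely, we show that decoys cannot do the same for $2^d$ ranges. The argument uses the VC-dimension directly and avoids the dual shatter function.
\item We reuse successful queries to filter later ones. Either the filter is selective, or the heavy points were easy to find in the first place. This saves the last factor of $\log k$.
\end{itemize}

\paragraph{Informal main theorem.} Fix $d\ge2$, and consider range spaces of VC-dimension at most $d$ with $\OPT_\cF\le k$, where $k\ge48$. For $\delta\le\frac13$, a randomized black-box algorithm needs $\Theta_d(k^{2^d}(1+\log_k\frac1\delta))$ calls to the common point oracle, in the worst case, to hit all but a $\delta$-fraction of the ranges.

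\medskip

In the same black-box model, we obtain the following for the results of \cite{E16}.
\begin{itemize}
\item No algorithm that uses the oracles of \cite[Corollary~2]{E16} runs in time $o(k^{2^d-1}(1+\log_k\frac1\delta))$. Thus the degree of the polynomial must be exponential in $d$.
\item The dual subsystem oracle is not needed. Counting oracle calls, the exponent drops from $2^{d+2}+1$ to $2^d$, and a bound on $z^*_\cF$ can take the place of $\OPT_\cF$. The size of the output grows by a factor depending only on $d$.
\item The number of calls to the maximization oracle cannot be reduced below $\Omega(k\log\frac1\delta)$, even if the oracle is exact and $d=2$. This order is attained.
\end{itemize}
The lower bounds concern oracle algorithms. They do not apply to algorithms that read an explicit geometric input, such as a polygon to be guarded.

\paragraph{Related work.} We know of no earlier lower bound for the oracle problem of \cite{E16}. Klein and Young \cite{KY15} bounded the number of iterations of Dantzig--Wolfe methods from below, by showing that accurate solutions need large support. Alon et al.~\cite{AGHM23} proved a lower bound, in terms of the edge, for boosting a class of bounded VC-dimension by weighted majority. Bounds on the support cannot exceed $\OPT_\cF$ in our problem. Quadratic lower bounds for finding $k$ clusters with queries on pairs (see, e.g., \cite{BDJW23}) resemble the case $d=1$ of our construction with a single scale. Montasser \cite{M26} recently showed that robust learning can require a number of oracle calls exponential in $d$, by way of the dual VC-dimension.

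Several ingredients have known origins. The family of all $(2^d-1)$-element sets is the standard example without a Venn diagram of $d+1$ sets; see Keevash et al.~\cite{KLLW19}. The fractional Helly theorem of Matou\v{s}ek \cite{M04}, together with Assouad's bound \cite{A83}, derives a heavy point from many intersecting $2^{d+1}$-tuples; see also \cite{HP24}. Our Lemmas~\ref{l-venn} and~\ref{l-pop} are statements of this kind for $2^d$-tuples. They index ranges by subsets, as in Assouad's proof, and the second uses complete partite hypergraphs, as do B\'ar\'any and Matou\v{s}ek \cite{BM03}. The construction for the maximization oracle is a randomized relative of the classical bad example for the greedy algorithm \cite{J74}.

The rest of the paper is arranged as follows. Section~\ref{sec:prelim} fixes the model and collects standard tools, and Section~\ref{sec:main} states the results. The main lower bound is proved in Section~\ref{sec:lower}. Sections~\ref{sec:alg} and~\ref{sec:analysis} give the matching algorithm and its analysis. Section~\ref{sec:max} treats the maximization oracle.

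\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Ranges are labelled, so two of them may be equal as sets. For $q\in Q$ and $B\subseteq\cR$, let $B[q]:=\{R\in B:q\in R\}$. For a measure $w$ on $\cR$, the {\it weight} of $q$ is $\xi_w(q):=w(\cR[q])$. A {\it common point} of a set or tuple of ranges is a point lying in all of them. We write $[n]:=\{1,\ldots,n\}$. Constants hidden in $O_d$, $\Omega_d$ and $\Theta_d$ depend only on $d$. Throughout,
\[
s:=2^d .
\]

\subsection{Problem definition and assumptions}
We are given a probability measure $w_0$ on $\cR$. A set of points is a {\it $\delta$-hitting set} if the ranges that it misses have $w_0$-measure at most $\delta$. As in \cite{E16}, we take the sets and choice functions that occur to be measurable; this is automatic if $\cR$ is countable. A {\it black-box algorithm} obeys the following rules.
\begin{itemize}
\item[(M1)] It knows the labels of the ranges and the measure $w_0$. It learns about points only from oracles.
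\item[(M2)] When an oracle returns a point $p$, the algorithm is told the whole set $\cR[p]$. Only returned points may be output.
\item[(M3)] Only oracle calls are charged. In particular, it is free to compute weights of returned points, to project the ranges onto them, and to sample from measures defined by them.
\end{itemize}
The general algorithms of \cite{E16} are of this type. They use the following oracles, where $B\subseteq\cR$ is finite and nonempty, and $w$ is a finite measure on $\cR$.
\begin{itemize}
\item $\PO(B)$ returns a common point of $B$, or reports that there is none.
\item $\SO^*(B)$, the dual subsystem oracle, returns the family $\{B[q]:q\in Q\}$.
\item $\MO(w)$ returns a point $p$ with $\xi_w(p)\ge(1-\omega)\sup_q\xi_w(q)$, for a fixed $\omega\in[0,1)$. It is {\it exact} if $\omega=0$.
\end{itemize}
An algorithm has to work whichever valid answers the oracles give.

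\subsection{Range spaces of bounded VC-dimension}
The VC-dimension of $\cF$ is at most $d$ if no $d+1$ points are shattered. That is, there are no points $p_1,\ldots,p_{d+1}$ and ranges $X_I$, for $I\subseteq[d+1]$, such that $p_i\in X_I$ exactly when $i\in I$. The dual range space then has VC-dimension less than $2^{d+1}$ \cite{A83}, and Haussler's packing bound \cite{H95} gives the following.

\begin{lemma}[\cite{A83,H95}]\label{l-pack}
Let $\cF$ have VC-dimension at most $d$, let $u$ be a probability measure on $\cR$, and let $\epsilon>0$. Then $Q$ can be split into a number of classes bounded in terms of $d$ and $\epsilon$, so that $u(\cR[p]\triangle\cR[p'])\le\epsilon$ whenever $p,p'$ are in the same class.
\end{lemma}

We also need the box inequality, which follows from $m$ applications of the Cauchy--Schwarz inequality; cf.~\cite{E64}.

\begin{lemma}\label{l-box}
Let $w$ be a probability measure on $\cR$, let $E\subseteq\cR^m$, and draw $Y_1^0,Y_1^1,\ldots,Y_m^0,Y_m^1$ independently from $w$. With probability at least $w^m(E)^{2^m}$, all $2^m$ tuples $(Y_1^{b_1},\ldots,Y_m^{b_m})$ with $b\in\{0,1\}^m$ belong to $E$.
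\end{lemma}

\subsection{The fractional problem and its rounding}
A finitely supported measure $\mu$ on $Q$ is {\it feasible} if $\mu(R)\ge1$ for all $R\in\cR$. The infimum of $\mu(Q)$ over feasible $\mu$ is $z^*_\cF$, and $z^*_\cF\le\OPT_\cF$.

Given points $p_1,p_2,\ldots$, define
\begin{equation}\label{e-weights}
W_t(R):=2^{-|\{i\le t\,:\,p_i\in R\}|},\qquad \Phi(t):=\int W_t\,dw_0,\qquad dw_t:=\frac{W_t}{\Phi(t)}\,dw_0 .
\end{equation}
The next lemma combines the standard analysis of multiplicative weights (see, e.g., \cite{Y95}) with the rounding used in \cite{ERS05,E16}.

\begin{lemma}\label{l-mwu}
Let $\cF$ have VC-dimension at most $d$, let $\delta\in(0,\frac12]$ and $\tau\in(0,1]$, and suppose that $\xi_{w_t}(p_{t+1})\ge\tau$ for all $t$. Then $\Phi(t+1)\le e^{-\tau/2}\Phi(t)$. The first $t_f$ with $\Phi(t_f)\le\delta^2$ is at most $\frac4\tau\log_2\frac1\delta$, and $p_1,\ldots,p_{t_f}$ contain a $\delta$-hitting set of size $O(\frac d\tau\log\frac2\tau)$.
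\end{lemma}
\begin{proof}
We have $\Phi(t+1)=\Phi(t)(1-\frac12\xi_{w_t}(p_{t+1}))$. Hence $t_f\le1+\frac4\tau\ln\frac1\delta\le\frac4\tau\log_2\frac1\delta$. A range hit fewer than $\log_2\frac1\delta$ times has $W_{t_f}(R)>\delta$, so such ranges have measure at most $\delta$. Every other range contains at least a $\frac\tau4$-fraction of the sequence $p_1,\ldots,p_{t_f}$. By the $\epsilon$-net theorem \cite{HW87,KPW92}, some $O(\frac d\tau\log\frac2\tau)$ points of the sequence hit all of these ranges.
\end{proof}

\section{Main results}\label{sec:main}
For a given $k$, define the {\it cost} of a run as the number of calls to \PO\ plus $k$ times the total number of sets returned by $\SO^*$.

\begin{theorem}[Lower bound]\label{t-lower}
Let $d\ge1$, $k\ge48$ and $\delta\in(0,\frac13]$. Consider a randomized black-box algorithm that uses \PO\ and $\SO^*$ and has cost at most $T$. Suppose that it finds a $\delta$-hitting set, of any size, with probability at least $\frac23$ in every finite range space of VC-dimension at most $d$ with $\OPT_\cF\le k$ and $w_0$ uniform. Then
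\[
T=\Omega_d\Big(k^{2^d}\Big(1+\frac{\log(1/\delta)}{\log k}\Big)\Big).
\]
\end{theorem}

The running time of a run is at least its cost divided by $k$, which gives the time bound stated in the introduction.

\begin{theorem}[Upper bound]\label{t-upper}
Let $d\ge2$, $z\ge2$ and $\delta\in(0,\frac12]$ be given. There is a randomized black-box algorithm that finds a $\delta$-hitting set of size $O_d(z\log z)$ in every range space of VC-dimension at most $d$ with $z^*_\cF\le z$. It uses only \PO, on fewer than $2^{d+1}$ ranges at a time, and the expected number of calls is
\[
O_d\Big(z^{2^d}\Big(1+\frac{\log(1/\delta)}{\log z}\Big)\Big).
\]
\end{theorem}

By Markov's inequality, stopping this algorithm after three times its bound leaves a success probability of at least $\frac23$. The two theorems therefore match.

\begin{corollary}[Main Theorem]
Let $d\ge2$, $k\ge48$ and $\delta\in(0,\frac13]$. In range spaces of VC-dimension at most $d$ with $\OPT_\cF\le k$, the worst-case number of calls to \PO\ that a black-box algorithm needs to find a $\delta$-hitting set with probability $\frac23$ is $\Theta_d(k^{2^d}(1+\log_k\frac1\delta))$. The same holds under the weaker assumption $z^*_\cF\le k$.
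\end{corollary}

\begin{theorem}\label{t-max}
Let $k\ge2$ and $\delta\in(0,\frac13]$. A randomized black-box algorithm that uses only \MO\ needs $\Omega(k\log\frac1\delta)$ calls to find a $\delta$-hitting set with probability $\frac23$. This holds for outputs of any size, for an exact oracle, and for finite range spaces of VC-dimension at most $2$ with $\OPT_\cF\le k$. Conversely, for fixed $\omega<1$ and VC-dimension at most $d$, a $\delta$-hitting set of size $O(dz^*_\cF\log(2z^*_\cF))$ can be found with $O(z^*_\cF\log\frac1\delta)$ calls.
\end{theorem}

\begin{remark}
The lower bounds carry over to infinite families with a non-atomic measure: replace each range by an interval of copies. When $\SO^*$ is available and is charged by the length of its output, Theorems~\ref{t-lower} and~\ref{t-upper} leave a gap of a factor $k$, which we do not close.
\end{remark}

\section{The lower bound}\label{sec:lower}
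We construct a random range space (Section~\ref{sec:constr}), and analyze a game in which it is revealed gradually (Section~\ref{sec:game}). We then show that the oracles give no more information than the game does (Section~\ref{sec:sim}). By averaging over its coins, we may assume that the algorithm is deterministic and succeeds with probability at least $\frac23$ on the random range space.

\subsection{The construction}\label{sec:constr}
Let $\rho:=k^{-s}$. There are $N$ ranges, where $N$ is large in terms of $d,k,\delta$ and $T$. Each range $R$ independently receives a uniform {\it color} $c(R)\in[k]$ and an independent {\it depth} $h(R)\in\{1,2,\ldots\}$, with $\Pr[h(R)>j]=\rho^j$. The pair $(c(R),h(R))$ is the {\it type} of $R$. The ranges of depth $j$ form the {\it layer} $L_j$.

We specify each point $q$ by the set $\cR[q]$. There are two kinds of points.
\begin{itemize}
\item Every set of at most $s-1$ ranges is a {\it small point}.
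\item For each color $c$, each $j\ge1$, and each $Y\subseteq L_j$ with $|Y|\le s-2$, there is a point of {\it level} $j$,
\[
q(c,j,Y):=\{R:~c(R)=c,\ h(R)<j\}\cup Y .
\]
\end{itemize}

\begin{lemma}
This range space has $\OPT_\cF\le k$ and VC-dimension at most $d$.
\end{lemma}
\begin{proof}
If $j$ exceeds all depths, the $k$ points $q(c,j,\emptyset)$ hit every range. Suppose that $d+1$ points are shattered. Each of them lies in $s$ ranges with distinct traces on the shattered set, so none of them is small. Let $q(c,j,Y)$ be one of the lowest level. A range of color $c$ and depth less than $j$ contains a point $q(c',j',Y')$ with $j'\ge j$ if and only if $c'=c$. All such ranges therefore have the same trace. So at most $1+|Y|<s$ traces contain $q(c,j,Y)$, a contradiction.
\end{proof}

The oracle $\PO(B)$ answers as follows. If $|B|<s$, it returns the small point $B$. Otherwise, let $j$ be the largest depth in $B$, and apply the first rule that fits.
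\begin{itemize}
\item[(P1)] If $|B\cap L_j|\le s-2$ and all of $B\setminus L_j$ has one color $c$, return $q(c,j,B\cap L_j)$.
\item[(P2)] If all of $B$ has one color $c$, return $q(c,j+1,\emptyset)$.
\item[(P3)] Report that there is no common point.
\end{itemize}
These answers are valid. Indeed, a common point of $B$ has level at least $j$. If its level is $j$ then (P1) applies, and if its level is larger then $B$ has one color.

\subsection{A probing game}\label{sec:game}
The game runs in {\it stages} $j=1,2,\ldots$. At the start of stage $j$, the types of all ranges of depth less than $j$ are public, and no color is {\it open}. Opening a color $c$ makes all the ranges of type $(c,j)$ public. A range whose type is not public is {\it hidden}.

The player repeatedly {\it probes} a set $B$ of at most $s$ ranges, with the following outcome.
\begin{itemize}
\item If $B$ contains a range of depth greater than $j$, the stage ends.
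\item Otherwise, if $|B|=s$, at most one range of $B$ is public, and all of $B$ has one color, then this color is opened. The stage ends if $\lceil k/2\rceil$ colors are now open.
\item Otherwise nothing happens, and the probe is called {\it quiet}.
\end{itemize}
When stage $j$ ends, all types in $L_j$ become public. Put
\[
n_0:=\big\lfloor (k/2)^s/12\big\rfloor .
\]
Since $k\ge48$, we have $n_0\ge k$.

During a stage, fewer than $k/2$ colors are open. So a range conditioned only on being hidden in stage $j$ satisfies, for all colors $c$ and all $i\ge1$,
\begin{equation}\label{e-hidden}
\Pr[R\text{ has type }(c,j)]\le\frac2k,\qquad \Pr[h(R)\ge j+i]\le2\rho^{i}.
\end{equation}
The second inequality also holds when we condition on the {\it entire history} of the game. To see this, note that a hidden range that was already probed in this stage has depth $j$. For any other hidden range, the history is unchanged if its type is replaced by another type that keeps it hidden.

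\begin{lemma}\label{l-stage}
For any player, and given the history at the start of a stage, the probability that the stage ends within its first $n_0$ probes is at most $\frac13$.
\end{lemma}
\begin{proof}
By \eqref{e-hidden}, the probability that a range of depth greater than $j$ ends the stage within $n_0$ probes is at most $2s\rho n_0\le\frac1{12}$.

The other possibility is that $b:=\lceil k/2\rceil$ of these probes open colors and the others, up to the end of the stage, are quiet. Fix the set $I\subseteq[n_0]$ of the $b$ positions. Consider a modified game in which every probe outside $I$ is declared quiet without being examined, and the game is abandoned if a probe in $I$ fails to open a color. If the real game opens its $b$ colors at the positions $I$, then so does the modified game.

As long as the modified game continues, its history is determined by the history at the start of the stage and by the sets of ranges made public since. This is because every range in a probe that opens a color becomes public. Hence, given this history, the hidden ranges are independent, and each is conditioned only on being hidden. To open a color, a probe must contain $s-1$ hidden ranges that lie in $L_j$ and have the color of its remaining range. By \eqref{e-hidden}, this has probability at most $(2/k)^{s-1}$. Summing over $I$, the probability of the second possibility is at most
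\[
\binom{n_0}{b}\Big(\frac2k\Big)^{(s-1)b}\le\Big(en_0\Big(\frac2k\Big)^{s}\Big)^b\le\Big(\frac e{12}\Big)^b\le\frac14. \qedhere
\]
\end{proof}

\subsection{Simulating the oracles}\label{sec:sim}
Call a probe {\it counted} if it is quiet and is among the first $n_0$ probes of its stage. In the next two proofs, $j$ denotes the current stage.

\begin{lemma}\label{l-simP}
The player can compute the answer to a call $\PO(B)$ with at most one quiet probe. The returned point, if any, lies in fewer than $s$ hidden ranges.
\end{lemma}
\begin{proof}
If $|B|<s$, no probe is needed. The same is true if $B$ has no hidden range. In that case the returned point lies only in public ranges, since a public range in $L_j$ has an open color.

Otherwise, let $B'$ consist of $s$ hidden ranges of $B$ if there are that many. If there are fewer, let $B'$ consist of all the hidden ranges of $B$ and one public range of $B$. Probe $B'$, and start again if the probe is not quiet. If it is quiet, there are two cases.

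Suppose that $|B'|=s$. Then $B'$ has at least $s-1$ ranges in $L_j$, has no deeper range, and does not have one color. Neither (P1) nor (P2) applies to $B'$. So $B'$ has no common point, and neither has $B$.

Suppose that $|B'|<s$. Then $B$ has at most $s-2$ hidden ranges, and they all lie in $L_j$. The player thus knows all depths in $B$, can test (P1), and knows the point $q(c,j,B\cap L_j)$ if (P1) applies. If (P1) fails, then either $B\setminus L_j$ has two colors, or $|B\cap L_j|\ge s-1$. In the latter case $B\cap L_j$ contains a public range, whose color is open, and a hidden range, whose color is not. Either way (P2) fails, and there is no common point.
\end{proof}

\begin{lemma}\label{l-simS}
The player can compute the answer to a call $\SO^*(B)$. Given the history before the call, the expected number of counted probes is at most $O_d(1)$ times the least possible cost of the call.
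\end{lemma}
\begin{proof}
Let $r:=|B|$. If $r<s$, the answer consists of all subsets of $B$. So let $r\ge s$. All subsets of $B$ with fewer than $s$ elements belong to the answer, and hence the call costs at least $k\binom r{s-1}$.

Go through the $s$-element subsets of $B$, and probe each one that contains a hidden range. If the stage ends, start again. After a complete pass within stage $j$, all hidden ranges of $B$ are known to lie in $L_j$. The sets $B[q]$ are therefore known for all points $q$ of level at most $j$.

For a point $q$ of larger level, $B[q]$ consists of all ranges of $B$ of some color $c$. If $c$ is open, this set is known. Suppose that $c$ is not open. Then $B[q]$ consists of public ranges of depth less than $j$ and of hidden ranges in $L_j$. If at most $s-2$ of them are hidden, the set also arises from a point of level $j$. If $|B[q]|<s$, it arises from a small point. In the remaining case, $B[q]$ contains $s$ ranges of which at most one is public, and probing them would have opened $c$. So the whole answer is known.

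The call makes at most $a:=\min\{n_0,\binom rs\}$ counted probes in each stage. If it starts in stage $j$, it makes probes in stage $j+i$ only if $B$ contains a range of depth at least $j+i$. By \eqref{e-hidden}, the expected number of counted probes is thus at most
\[
a\Big(1+\sum_{i\ge1}2r\rho^i\Big)\le a+4r\rho n_0\le a+r .
\]
We have $r\le\binom r{s-1}$. If $r\le k$, then $a\le\binom rs\le k\binom r{s-1}$. If $r>k$, then $a\le k^s\le ks^s\binom r{s-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t-lower}}
Let the player run the algorithm, answering its calls as above. By Lemmas~\ref{l-simP} and~\ref{l-simS}, the expected number of counted probes is $O_d(T)$. Put
\[
\ell:=1+\Big\lfloor\frac{\ln(1/(3\delta))}{\ln(1/\rho)}\Big\rfloor,\qquad\text{so that}\qquad \rho^{\ell-1}\ge3\delta\quad\text{and}\quad \ell=\Omega_d\Big(1+\frac{\log(1/\delta)}{\log k}\Big).
\]
For large $N$, with probability at least $\frac{11}{12}$ every color has at least $2.7\,\delta N/k$ ranges of depth at least $\ell$. Suppose that this holds, and that the algorithm halts before stage $\ell$ has ended. More than $k/2$ colors are not open, and their ranges of depth at least $\ell$ are hidden. By Lemma~\ref{l-simP}, the returned points hit at most $sT$ hidden ranges. So at least $1.35\,\delta N-sT>\delta N$ ranges are missed, and the algorithm fails.

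Consequently each stage $j\le\ell$ ends with probability at least $\frac23-\frac1{12}$. By Lemma~\ref{l-stage}, with probability at least $\frac14$ it ends after more than $n_0$ probes. Such a stage has at least $n_0-k/2\ge n_0/2$ counted probes. The expected number of counted probes is therefore at least $\ell n_0/8$. As $n_0=\Omega_d(k^s)$, the theorem follows. \qed

\section{The algorithm}\label{sec:alg}
From now on $d\ge2$, so $s\ge4$. Multiplying $z$ by a factor depending only on $d$ does not affect Theorem~\ref{t-upper}. We may thus assume that $z$ is sufficiently large in terms of $d$, and that some feasible $\mu$ has $\mu(Q)\le z$. Define
\begin{gather*}
m:=s-2,\qquad \alpha:=\frac1{2(d+1)},\qquad \beta:=\frac\alpha s,\qquad \kappa:=2^{-s},\\
\tau:=\frac{\beta^2}{16z},\qquad n:=\Big\lfloor\frac{z^\kappa}2\Big\rfloor,\qquad \eta:=z^{-\kappa/s}.
\end{gather*}
With respect to a probability measure $w$, a point $p$ is {\it heavy} if $\xi_w(p)\ge\tau$, and {\it light} otherwise.

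The algorithm follows the scheme \eqref{e-weights}. In {\it step} $t$ it searches for a point $p_{t+1}$ that is heavy with respect to $w_t$. The steps are grouped into {\it phases}, during which it keeps a list $\cA$ of successful queries.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm 1.} Hitting all but a $\delta$-fraction of the ranges with \PO.
\begin{enumerate}
\item Set $t\gets0$, $t_0\gets0$ and $\cA\gets\emptyset$.
\item Repeat the following {\it round}. Stop as soon as any call returns a heavy point, and let $p_{t+1}$ be that point.
\begin{itemize}
\item Make $n$ {\it fresh trials}. In each, draw $A$ from $w_t^s$ and call $\PO(A)$. If the answer is a heavy point, add $A$ to $\cA$.
\item If $\cA\ne\emptyset$, make one {\it anchored trial}. Choose $A\in\cA$ uniformly. Draw $Y_1,\ldots,Y_n$ from $w_t^m$, and call $\PO(A\cup Y_i)$ for each $i$. If some of these calls return points, let $Y$ be the first tuple for which this happens. Then draw $X_1,\ldots,X_n$ from $w_t$, and call $\PO(A\cup Y\cup\{X_i\})$ for each $i$.
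\end{itemize}
\item Set $t\gets t+1$. If $\Phi(t)\le\eta\,\Phi(t_0)$, start a new phase: $t_0\gets t$ and $\cA\gets\emptyset$.
\item If $\Phi(t)>\delta^2$, go to line 2. Otherwise return the subset of $\{p_1,\ldots,p_t\}$ given by Lemma~\ref{l-mwu}.
\end{enumerate}
\end{minipage}}
\medskip

Every call involves at most $2s-1$ ranges. By Lemma~\ref{l-mwu}, the output is a $\delta$-hitting set of size $O_d(z\log z)$. The number of phases is at most
\begin{equation}\label{e-phases}
1+\frac{2\ln(1/\delta)}{\ln(1/\eta)}=O_d\Big(1+\frac{\log(1/\delta)}{\log z}\Big).
\end{equation}
The number of steps in a phase, and hence the length of $\cA$, is at most
\[
M:=1+\frac2\tau\ln\frac1\eta=O_d(z\log z).
\]
If $t'\le t$ are steps of the same phase, then $W_t\le W_{t'}$ and $\Phi(t)\ge\eta\,\Phi(t')$. Therefore
\begin{equation}\label{e-drift}
w_t\le w_{t'}/\eta .
\end{equation}

\section{Analysis}\label{sec:analysis}
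It remains to show that a phase makes $O_d(z^s)$ calls in expectation. We first prove that random $s$-tuples force the oracle to return heavy points (Section~\ref{sec:venn}). We then show that this happens much more often if the list $\cA$ cannot act as a filter (Section~\ref{sec:pop}). The two facts are combined in Section~\ref{sec:calls}.

\subsection{Common points of random tuples}\label{sec:venn}
\begin{lemma}\label{l-venn}
Let $u$ be a probability measure on $\cR$, let $R_0$ be any range, and draw $R_1,\ldots,R_{s-1}$ independently from $u$. With probability at least $\alpha$, every common point $p$ of $R_0,\ldots,R_{s-1}$ has $\xi_u(p)\ge\beta$.
\end{lemma}
\begin{proof}
Suppose not. Put $X_{[d+1]}:=R_0$, and draw $X_I$ independently from $u$ for all other $I\subseteq[d+1]$. Fix $i\in[d+1]$. The ranges $X_I$ with $i\in I$ are $R_0$ and $s-1$ independent samples. With probability more than $1-\alpha$, they have a common point $p_i$ with $\xi_u(p_i)<\beta$. Choose $p_i$ as a function of these ranges alone. It is then independent of the $s$ ranges $X_I$ with $i\notin I$.

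So the probability that $p_i$ does not exist, or lies in some $X_I$ with $i\notin I$, is less than $\alpha+s\beta=\frac1{d+1}$. With positive probability this happens for no $i$. Then $p_1,\ldots,p_{d+1}$ are shattered, a contradiction.
\end{proof}

\subsection{Popular points}\label{sec:pop}
Fix a probability measure $w$ on $\cR$. Call a point $q$ {\it big} if $\xi_w(q)\ge\frac1{8z}$. For a big point $q$, let $u_q$ be $w$ conditioned on $\cR[q]$, and let
\[
E_q:=\{Y\in\cR^m:~Y\text{ has a common point }p\text{ with }\xi_{u_q}(p)\ge\beta\}.
\]
A big point $q$ is {\it popular} if $w^m(E_q)\ge z^{-2\kappa}$. A tuple of ranges is {\it safe} if it has a common point and all its common points are heavy. On a safe tuple, \PO\ has to return a heavy point.

\begin{lemma}\label{l-pop}
If there is a popular point, then a tuple drawn from $w^s$ is safe with probability $\Omega_d(z^{-2-2\kappa})$.
\end{lemma}
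\begin{proof}
Let $q$ be popular, and put $u:=u_q$ and $\gamma:=\alpha/6$. For each $Y\in E_q$, fix a common point $q_Y$ with $\xi_u(q_Y)\ge\beta$. Apply Lemma~\ref{l-pack} with $\epsilon=\gamma\beta$. We obtain a set $E\subseteq E_q$ with $w^m(E)=\Omega_d(z^{-2\kappa})$, such that the points $q_Y$ with $Y\in E$ lie in one class.

Pick $Y_0\in E$, put $Z:=\cR[q]\cap\cR[q_{Y_0}]$, and let $v$ be $w$ conditioned on $Z$. Then $u(Z)\ge\beta$ and $w(Z)\ge\frac\beta{8z}$. Hence
\begin{equation}\label{e-v}
\xi_v(q_Y)\ge1-\gamma\ \text{ for all }Y\in E,\qquad \xi_v(p)\le\frac\tau{w(Z)}\le\frac\beta2\ \text{ for all light }p .
\end{equation}
Let $X,X'$ be independent samples from $v$. Call $Y\in E$ {\it bad} if $(Y,X,X')$ has a light common point with probability at least $1-3\gamma$.

\begin{claim}\label{c-bad}
The bad tuples have $w^m$-measure at most $z^{-4\kappa}$.
\end{claim}
\begin{proof}
Suppose not. Split the subsets of $[d+1]$ into $s$ complementary pairs. For the sets $I$ in the first $m$ pairs, draw $X_I$ from $w$. For the sets in the last two pairs, draw $X_I$ from $v$. All draws are independent.

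Each $i\in[d+1]$ lies in exactly one set of each pair. So the ranges $X_I$ with $i\in I$ form an $m$-tuple $Y^i$, drawn from $w^m$, followed by two samples from $v$. If these $s$ ranges have a light common point, choose one as a function of these ranges alone, and call it $p_i$.

Since $4\kappa=2^{-m}$, Lemma~\ref{l-box} shows that $Y^1,\ldots,Y^{d+1}$ are all bad with probability more than $\frac1z$. Condition on samples from $w$ for which this is so. Then $p_i$ fails to exist with probability at most $3\gamma$. By \eqref{e-v}, it lies in one of the two $v$-samples $X_I$ with $i\notin I$ with probability at most $\beta$. We have $(d+1)(3\gamma+\beta)\le\frac12$. Thus, with unconditional probability more than $\frac1{2z}$, every $p_i$ exists and avoids its two forbidden $v$-samples.

On the other hand, $p_i$ is light and is independent of the $m$ samples $X_I$ from $w$ with $i\notin I$. The unconditional probability that some $p_i$ exists and lies in one of these is at most $(d+1)m\tau<\frac1{2z}$. So with positive probability $p_1,\ldots,p_{d+1}$ exist and are shattered, a contradiction.
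\end{proof}

As $z$ is large, the tuples of $E$ that are not bad still have measure $\Omega_d(z^{-2\kappa})$. Let $Y$ be one of them. By \eqref{e-v}, $q_Y$ is a common point of $(Y,X,X')$ with probability at least $1-2\gamma$. Hence $(Y,X,X')$ is safe with probability at least $\gamma$. A tuple drawn from $w^s$ is therefore safe with probability at least $\Omega_d(z^{-2\kappa})\cdot w(Z)^2\gamma=\Omega_d(z^{-2-2\kappa})$.
\end{proof}

\subsection{Bounding the number of calls in a phase}\label{sec:calls}
Fix a feasible $\mu$ with $\mu(Q)\le z$; it is used only in the analysis. Call a tuple $A\in\cA$ {\it selective} if, in the step $t'$ in which it was added,
\[
w_{t'}^m\big(\{Y:~A\cup Y\text{ has a common point}\}\big)<z^{-2\kappa}.
\]
By \eqref{e-drift}, in every later step $t$ of the phase a selective $A$ satisfies
\begin{equation}\label{e-filter}
w_t^m\big(\{Y:~A\cup Y\text{ has a common point}\}\big)\le z^{-2\kappa}\eta^{-m}\le z^{-\kappa}\le\frac1{2n}.
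\end{equation}
A point in the support of $\mu$ is {\it anchored} if it is a common point of some selective tuple in $\cA$. Let $\Psi$ be the $\mu$-measure of the anchored points. During a phase, $\Psi$ does not decrease and is at most $z$.

\begin{lemma}\label{l-phase}
Given the history at the start of a phase, the expected number of calls in the phase is $O_d(z^s)$.
\end{lemma}
\begin{proof}
An anchored trial makes at most $2n$ calls and follows $n$ fresh trials. So the number of calls in a step is at most three times the number of its fresh trials. At the start of step $t$, let $G$ be the set of ranges whose anchored points have $\mu$-measure at least $\frac12$. We distinguish three kinds of steps; the terms of Section~\ref{sec:pop} refer to $w=w_t$.

\smallskip
\noindent{\it Case 1: there is a popular point.} By Lemma~\ref{l-pop}, the step makes $O_d(z^{2+2\kappa})$ fresh trials in expectation. There are at most $M$ steps, so their total is $O_d(z^{3+2\kappa}\log z)$. This is $O_d(z^s)$, because $s\ge4$ and $\kappa\le\frac1{16}$.

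\smallskip
\noindent{\it Case 2: there is no popular point, and $w_t(G)<\frac12$.} In every range outside $G$, the unanchored points have $\mu$-measure at least $\frac12$. Hence the sum of $\mu(q)\xi_{w_t}(q)$ over unanchored $q$ is at least $\frac14$. Points that are not big contribute at most $\frac18$ to this sum.

Let $q$ be a big unanchored point in the support of $\mu$, and consider a fresh trial with tuple $A$. By Lemma~\ref{l-venn}, with probability at least $\alpha\,\xi_{w_t}(q)^s$ the following holds: $q$ is a common point of $A$, and every common point $p$ of $A$ has $\xi_{u_q}(p)\ge\beta$. Such points $p$ are heavy, since $\frac\beta{8z}\ge\tau$, so $A$ is added to $\cA$. Moreover, if $A\cup Y$ has a common point, then $Y\in E_q$. As $q$ is not popular, $A$ is selective, and $q$ becomes anchored.

Each fresh trial therefore increases $\Psi$, in conditional expectation, by at least
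\[
\sum_{q\text{ big, unanchored}}\mu(q)\,\alpha\,\xi_{w_t}(q)^s\ \ge\ \frac\alpha8\,(8z)^{1-s}.
\]
Since $\Psi\le z$, all the steps of this kind in the phase together make $O_d(z^s)$ fresh trials in expectation.

\smallskip
\noindent{\it Case 3: there is no popular point, and $w_t(G)\ge\frac12$.} Suppose that $G'\subseteq G$ has $w_t(G')\ge\frac14$. Then the sum of $\mu(q)\,w_t(G'[q])$ over anchored $q$ is at least $\frac18$, so some anchored $q$ has $w_t(G'[q])\ge\frac1{8z}$. Removing such sets from $G$ one at a time, we obtain anchored points $q_1,q_2,\ldots$ and {\it disjoint} sets $G_i\subseteq\cR[q_i]$ with
\[
a_i:=w_t(G_i)\ge\frac1{8z},\qquad \sum_ia_i\ge\frac14 .
\]
Let $A_i\in\cA$ be a selective tuple with common point $q_i$.

Apply Lemma~\ref{l-venn} to $w_t$ conditioned on $G_i$, with a range of $A_i$ as $R_0$. It shows that $A_i\cup Y\cup\{X\}$ is safe with probability at least $\alpha$, when the $s-1$ ranges of $Y$ and $X$ are drawn from this conditioned measure. For fixed $Y\in G_i^m$, let $g_i(Y)$ be the probability over $X$. Thus $g_i$ has mean at least $\alpha$. Given $Y$, at least one of $n$ samples $X$ from $w_t$ makes $A_i\cup Y\cup\{X\}$ safe with probability at least
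\[
1-\Big(1-\frac{g_i(Y)}{8z}\Big)^n\ge\frac{n\,g_i(Y)}{16z},
\]
where we used $n\le z$.

For each $i$ and each $l\in[n]$, consider the following event in an anchored trial:
\begin{itemize}
\item $A_i$ is chosen;
\item none of $A_i\cup Y_1,\ldots,A_i\cup Y_{l-1}$ has a common point;
\item $Y_l\in G_i^m$, so that $q_i$ is a common point of $A_i\cup Y_l$;
\item one of the samples $X_1,\ldots,X_n$ completes $A_i\cup Y_l$ to a safe tuple.
\end{itemize}
By \eqref{e-filter}, its probability is at least $\frac1M\cdot\frac12\cdot a_i^m\cdot\frac{n\alpha}{16z}$. These events are disjoint, because the sets $G_i$ are. So an anchored trial ends the step with probability at least
\[
\frac{\alpha n^2}{32Mz}\sum_ia_i^m\ \ge\ \frac{\alpha n^2}{128Mz}\,(8z)^{1-m}\ =\ \Omega_d\Big(\frac{n^2}{Mz^m}\Big).
\]
A round makes at most $3n$ calls, so the step makes $O_d(Mz^m/n)$ calls in expectation. Over at most $M$ steps, this gives $O_d(M^2z^m/n)=O_d(z^{s-\kappa}\log^2z)=O_d(z^s)$.
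\end{proof}

Theorem~\ref{t-upper} follows from Lemma~\ref{l-phase} and \eqref{e-phases}.

\begin{remark}
The bound $z$ need not be known. Run the algorithm with $z=2,4,8,\ldots$, and abandon each run after ten times the number of calls allowed by Theorem~\ref{t-upper}. A run that finishes is correct. With probability at least $\frac9{10}$, both bounds of the theorem are then met with $z=2z^*_\cF$.
\end{remark}

\section{The maximization oracle}\label{sec:max}
We now prove Theorem~\ref{t-max}. For a probability measure $w$ and a feasible $\mu$, we have $\sum_q\mu(q)\xi_w(q)\ge1$. So \MO\ returns a point of weight at least $(1-\omega)/z^*_\cF$, and the upper bound is Lemma~\ref{l-mwu} with this value of $\tau$.

The lower bound needs care because an exact answer depends on all the points, including those not yet returned. The proof uses only that weights are monotone under inclusion.

\subsection{The construction}
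Let $g:=\lfloor k/2\rfloor$ and $\rho:=2^{-17}$. There are $g$ {\it blocks} of $N$ ranges each, with $N$ large, and $w_0$ is uniform. Each range independently receives a uniform color in $\{0,1\}$ and an independent depth with $\Pr[h(R)>j]=\rho^j$. For each block $i$, color $c$ and level $j\ge1$, there is a point
\[
q(i,c,j):=\{R\text{ in block }i:~h(R)=j,\ \text{ or }\ h(R)<j\text{ and }c(R)=c\}.
\]
The oracle returns a point of maximum weight. It breaks ties by the smallest block, then the smallest level, then the smallest color.

Two points of large level hit a whole block, so $\OPT_\cF\le k$. Suppose that three points are shattered. They lie in a common range, and so belong to one block. Let $q(i,c,j)$ be one of the lowest level. The ranges containing it have at most three distinct traces: two from depth $j$, and one from smaller depths. Four are needed, so the VC-dimension is at most $2$.

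\subsection{Bounding the progress in one block}
As before, we may assume that the algorithm is deterministic. We may also assume that it halts after at most $T$ calls on every sequence of answers. Let $T_i$ be the number of answers from block $i$, and let $J_i$ be their largest level ($J_i:=0$ if there are none).

\begin{lemma}\label{l-block}
For every block $i$, we have $\EE J_i\le2(\EE T_i+1)$.
\end{lemma}
\begin{proof}
Fix the colors and depths outside block $i$. We expose the layers of block $i$ in order, with their colors, in a sequence of {\it epochs}. We maintain the following invariant: after $r$ epochs, the exposed layers determine the run up to and including the $r$-th answer from block $i$, and the levels of these answers have been exposed.

At the start of an epoch, continue the run hypothetically, answering every further call by the best point {\it outside} block $i$. This gives a finite sequence of queries $w^{(1)},w^{(2)},\ldots$, determined by what has been exposed. Say that a set $S$ of ranges in block $i$ {\it wins} call $t$ if a point $q$ of block $i$ with $\cR[q]=S$ would be preferred to that outside answer. (If $g=1$, every set wins the first call.) By the rule for ties, this does not depend on the level or color of $q$.

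Let $f(S):=(-t,w^{(t)}(S))$, where $t$ is the first call that $S$ wins, and let $f(S):=-\infty$ if there is none. Order these values lexicographically. Then $f$ is monotone under inclusion. The real run follows the hypothetical one until some point of block $i$ wins. Hence the next answer from block $i$, if there is one, is the point of the block that maximizes $f$, with ties broken as above.

Let $j$ be the next layer to be exposed. For $c\in\{0,1\}$, put $S_c:=q(i,c,j)$ and
\[
U_c:=\{R\text{ in block }i:~c(R)=c\ \text{ or }\ h(R)>j\}.
\]
Both sets are determined once layer $j$ is exposed, and $q(i,c,j')\subseteq U_c$ for all $j'>j$. Call layer $j$ {\it decisive} if $f(U_c)\le f(S_c)$ for both colors $c$. In that case no point of level greater than $j$ can be the next answer from the block. The exposed layers then determine this answer, or show that there is none. The epoch ends at its first decisive layer, which maintains the invariant. We stop when there is no further answer.

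It remains to show that each layer is decisive with conditional probability at least $\frac12$. The sets $S_c$ and $U_c$ agree on the ranges exposed earlier. Each other range is, independently, missing from $S_c$ with probability $\rho$, and missing from $U_c$ with probability $\frac{1-\rho}2$. Since $\rho\le(\frac{1-\rho}2)^{16}$, the set $S_c$ stochastically dominates the union of $16$ independent copies of $U_c$.

Let $\varphi$ be the largest value with $\Pr[f(U_c)\ge\varphi]\ge\frac18$. Then $\Pr[f(U_c)>\varphi]<\frac18$. By monotonicity, $\Pr[f(S_c)<\varphi]\le(\frac78)^{16}<\frac18$. Thus $\Pr[f(U_c)>f(S_c)]\le\frac14$ for each of the two colors, as required.

Each epoch therefore exposes at most two layers in conditional expectation. There are at most $T_i+1$ epochs, and at least $J_i$ layers are exposed.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{t-max}}
Let $\ell:=\lfloor\ln\frac1{3\delta}/\ln\frac1\rho\rfloor$, so that $\rho^\ell\ge3\delta$. For large $N$, with probability at least $\frac56$ every block has more than $2\delta N$ ranges of depth greater than $\ell$. If $J_i\le\ell$, all these ranges of block $i$ are missed. So, with probability at least $\frac23-\frac16=\frac12$, at least half of the blocks have $J_i\ge\ell+1$. Summing Lemma~\ref{l-block} over the blocks gives
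\[
\frac{g(\ell+1)}4\le\sum_i\EE J_i\le2(T+g).
\]
A block that supplies no answer is missed entirely, so we also have $T\ge\frac23g$. Together these inequalities give $T\ge g(\ell+1)/20=\Omega(k\log\frac1\delta)$. \qed

\end{document}
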